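# On the Randomness Required by Probabilistic Higher-Order Recursion Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic higher-order recursion schemes (PHORS) were proposed by Kobayashi, Dal Lago and Grellois as a model of higher-order programs that flip coins. The underlying deterministic language has a decidable model checking problem, so one may expect that a good enough pseudorandom generator can replace the coins. We prove that this fails at order 2. Call an infinite bit sequence *typical* if, when it is used in place of fair coin flips, every order-2 PHORS satisfies all of its almost sure ω-regular properties. We show that a fixed finite-state selection rule maps the typical sequences exactly onto the weakly 2-random sequences. Hence no typical sequence is computable, even from the halting problem. Computable sequences do suffice at order 1, and at every order if only almost sure termination matters. Our construction also limits two verification methods proposed for PHORS. Almost sure LTL model checking is $\Pi^0_3$-complete at order 2, so it does not reduce to termination. Moreover, there are order-2 PHORS of arbitrarily small termination probability for which no computable inductive certificate gives any upper bound below 1.

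## 1. Introduction

Probabilistic programs are verified under the assumption that their coins are random, and are usually executed with coins produced by an algorithm. For finite-state programs and qualitative properties, the discrepancy can be removed. Any sequence that contains every finite word makes all almost sure ω-regular properties of all such programs true [St, Mo]. For Turing-complete languages it cannot be removed. A program may recompute the generator's output and stop when a coin deviates from it. This program terminates almost surely, but never on that generator.

We study the same question for the *probabilistic higher-order recursion schemes* (PHORS) of Kobayashi, Dal Lago and Grellois [KDG]. These are simply typed recursive programs without infinite data types. The following program, for example, corresponds to a PHORS of order 2:

```
let rec watch test =
  if test() then alarm();
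  watch (fun () -> test() && test())
in watch flip
```

Iteration $n$ raises an alarm with probability $2^{-2^n}$, so almost surely there are finitely many alarms. A generator that produces long runs of heads too early violates this property. Can one generator respect *all* such properties of *all* PHORS?

Kobayashi et al. proved that almost sure termination is undecidable at order 2, and that probabilities of LTL properties cannot be approximated. The revised version of their paper [KDG, Appendix C] adds that termination probabilities cannot be approximated either, and that almost sure termination is $\Pi^0_2$-complete. These additions rest on a simulation of counter machines that is correct with high probability.

Such a simulation does not answer our question, because a particular coin sequence may make it err without any visible sign. In fact, a single computable sequence makes every almost surely terminating PHORS terminate. Also, any one almost sure ω-regular property of any one PHORS holds on some computable sequence.

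We show that *two* order-2 PHORS nevertheless exclude every computable sequence. The first checks a statistical property of the coins. The second simulates a register program, and eventually stops making errors on *every* sequence that passes the check. By varying the program, we determine exactly how much computational power a faithful coin sequence requires.

The construction also bears on two ways of living with undecidability that are proposed in [KDG]. One is to bound termination probabilities from above by finitely represented pre-fixpoints. The other is to build a model checker on top of a procedure for termination.

We work with fair coins throughout. Our contributions are as follows.

1. A simulation of register programs by order-2 PHORS whose correctness is checked by another order-2 PHORS (Section 3).
2. A lower bound on the sequences that respect all almost sure ω-regular properties of order-2 PHORS (Section 4). A finite-state selection rule maps them exactly onto the weakly 2-random sequences, and their prefixes of length $n$ have Kolmogorov complexity at least $n-o(n)$.
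3. Two limits on verification at order 2 (Section 5). Almost sure LTL model checking is $\Pi^0_3$-complete. For some PHORS with small termination probability, no computable certificate proves a bound below 1.
4. Proofs that computable sequences suffice at order 1, for a single property, and for termination (Section 6).

Section 7 discusses related work, and Section 8 concludes.

## 2. PHORS, Coin Sequences and Laws

Types are given by $\kappa::=\mathsf o\mid\kappa_1\to\kappa_2$. The order of $\mathsf o$ is $0$, and that of $\kappa_1\to\kappa_2$ is $\max(\mathrm{ord}(\kappa_1)+1,\mathrm{ord}(\kappa_2))$.

**Definition 2.1.** A *PHORS* $\mathcal G$ has finitely many typed non-terminals, including a start symbol $S:\mathsf o$. Each non-terminal $F$ has one rule, either $F\,\tilde x=t$ or $F\,\tilde x=t\oplus t'$. Here $t,t'$ are applicative terms of type $\mathsf o$ over the parameters $\tilde x$, the non-terminals, and the constants $\mathsf e$ (termination) and $\Omega$ (divergence). The *order* of $\mathcal G$ is the largest order of the type of a non-terminal.

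The choice $\oplus$ is fair. The rational biases allowed in [KDG] can be implemented by loops of fair choices.

Given $\alpha\in\{0,1\}^\omega$, the *run of $\mathcal G$ on $\alpha$* starts from $S$ and repeatedly rewrites the head non-terminal. A rule with $\oplus$ consumes the next bit of $\alpha$, going left on $1$ and right on $0$. The *trace* is the sequence of head symbols, with a final $\mathsf e$ or $\Omega$ repeated forever. We write $\mu$ for the uniform measure on $\{0,1\}^\omega$, $\mathcal P(\mathcal G)$ for the probability of reaching $\mathsf e$, and $\alpha{\restriction}n$ for the prefix of length $n$.

**Definition 2.2.** For an ω-regular set $L$ of traces, let $[\mathcal G,L]$ be the set of sequences on which the trace of $\mathcal G$ is in $L$. This set is a *law of order $n$* if it has measure 1 and $\mathcal G$ has order at most $n$. A sequence is *$n$-typical* if it belongs to all laws of order $n$.

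We signal events by two non-terminals with rules $\mathit{Tick}\,x=x$ and $\mathit{Alarm}\,x=x$. We mostly use the LTL property

$$\Phi:\quad \mathit{Tick}\text{ occurs infinitely often, and }\mathit{Alarm}\text{ occurs finitely often.}$$

We recall some notions from [DH]. A *$\Sigma^0_1$ class* is the set of sequences having a prefix in a given recursively enumerable set of words. A *$\Pi^0_2$ class* is the intersection of a uniform sequence of $\Sigma^0_1$ classes. A sequence is *weakly 2-random* if it lies in no null $\Pi^0_2$ class. We use three standard facts.

- **(R1)** The sequences that are not Martin-Löf random form a null $\Pi^0_2$ class, which contains all computable sequences. It is covered by $\Sigma^0_1$ classes of arbitrarily small measure.
- **(R2)** If $\xi$ is Martin-Löf random, then $K(\xi{\restriction}n)\ge n-O(1)$, where $K$ is prefix-free Kolmogorov complexity.
- **(R3)** No weakly 2-random sequence is computable from the halting problem.

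Given $\mathcal G$ and $L$, take a deterministic parity automaton for the complement of $L$. It accepts when the least priority seen infinitely often is even. Let $V_{p,t,k}$ be the set of $\alpha$ on whose trace, after step $t$, the automaton sees priority $p$ at least $k$ times before any smaller priority. These classes are uniformly $\Sigma^0_1$ and decrease with $k$, and

$$\{0,1\}^\omega\setminus[\mathcal G,L]=\bigcup_{p\text{ even}}\ \bigcup_t\ \bigcap_k V_{p,t,k}.\tag{1}$$

In particular, weakly 2-random sequences are $n$-typical for every $n$.

Call a $\Sigma^0_1$ class *measured* if its measure is computable. Such a class can be effectively approximated in measure by clopen subsets. Hence a union of uniformly measured classes is measured, provided that the sum of their measures converges at a computable rate.

**Lemma 2.3.** *Let $d:\{0,1\}^*\to[0,1]$ be computable from an oracle $X$ and satisfy $2d(\sigma)\ge d(\sigma0)+d(\sigma1)$. Let $V$ be measured, with $d(\epsilon)+\mu(V)<1$. Then $X$ computes a sequence $\alpha\notin V$ such that $d(\alpha{\restriction}n)<1$ for all $n$.*

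*Proof.* Let $m(\sigma)$ be the conditional probability of $V$ given the prefix $\sigma$. It is computable, and $2m(\sigma)=m(\sigma0)+m(\sigma1)$. If $(d+m)(\sigma)<1$, the same holds for $\sigma0$ or $\sigma1$, and $X$ finds such an extension by approximating both values. Iterating from the empty word gives $\alpha$. If $\alpha$ were in $V$, then $m$ would equal 1 on some prefix of $\alpha$. ∎

## 3. Computing with Monitored Coins at Order 2

An order-2 PHORS can store numbers in closures and add them. It can also compare a stored number with the length of a run of heads. To compare two stored numbers, it can wait and see which of them is first reached by such a run. The answer is right provided that long runs first appear in increasing order of length. This proviso does not mention the stored numbers, so a separate PHORS can check it.

### 3.1. Sorted Windows

Fix integers $w\ge1$ and $s_0\ge1$. Except in Section 5.2, we take $s_0=1$.

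A *block of size $b$* is a word $1^b0$. A *round* consists of three blocks followed by $w$ bits. Its first two blocks are *probes*, the third is the *timer*, and the last $w$ bits are *data*. A sequence $\alpha$ with infinitely many zeros splits uniquely into rounds. Let $D_w(\alpha)$ be the concatenation of their data. Thus $D_w$ is a finite-state selection rule.

Under $\mu$, all block sizes and data bits are independent. A block has size at least $b$ with probability $2^{-b}$, and $D_w(\alpha)$ is uniformly distributed.

We group the rounds into consecutive *windows*, numbered $s_0,s_0+1,\dots$. Window $s$ has the *unit* $u_s=2^s$. It ends with the first of its rounds whose timer has size at least $su_s$.

Let $b_0,b_1,\dots$ be the sizes of the probes of window $s$. Probe $t$ *hits* $k\in\mathbb N$ if

$$t\equiv k\pmod 2\qquad\text{and}\qquad b_t\ge ku_s.$$

Define *levels* by $k_0=0$, and by $k_{t+1}=k_t+1$ if probe $t$ hits $k_t$ and $k_{t+1}=k_t$ otherwise. Probe $t$ *overshoots* if $b_t\ge(k_t+1)u_s$. The window is *sorted* if none of its probes overshoots, and *long* if one of them hits $s-1$.

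**Lemma 3.1.** *If a probe of a sorted window hits $k$, then every $k'<k$ is hit by an earlier probe of that window.*

*Proof.* If probe $t$ hits $k$, then $ku_s\le b_t<(k_t+1)u_s$, so $k\le k_t$. The level therefore passed from $k'$ to $k'+1$ at an earlier probe, which hit $k'$. ∎

Call $\alpha$ *admissible* if it splits into infinitely many finite windows, all but finitely many of them sorted. Call it *good* if, in addition, all but finitely many are long.

**Lemma 3.2.** *Window $s$ is both sorted and long with probability at least $1-(2s+3)2^{-u_s}$. The sequences that are not good are covered by measured classes of arbitrarily small measure.*

*Proof.* Write $u=u_s$. Almost surely all windows are finite. Window $s$ has $2^{su}$ rounds on average. Whether a probe belongs to it, and at which level, is determined by the bits before that probe.

At level $k$, every second probe raises the level with probability $2^{-ku}$. So at most $2\cdot2^{ku}$ probes are read at this level on average. Each overshoots with conditional probability $2^{-(k+1)u}$. The expected number of overshoots at levels below $s$ is therefore at most $2s\,2^{-u}$.

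An overshoot at a level $k\ge s$ has size at least $(s+1)u$. The expected number of probes of such size in the window is $2\cdot2^{su}2^{-(s+1)u}=2\cdot2^{-u}$.

Finally, on average at most $2^{(s-1)u}$ rounds precede the first round that hits $s-1$. Each ends the window with probability $2^{-su}$. So the window fails to be long with probability at most $2^{-u}$. Adding the three bounds proves the first claim.

Let $E_s$ be the class of sequences in which window $s$ is completed. Let $B_s\subseteq E_s$ be the class in which it is unsorted or not long. Both $B_s$ and $E_s\setminus B_s$ are uniformly $\Sigma^0_1$, and $\mu(E_s)=1$. So the $B_s$ are uniformly measured.

Given a rational $\delta>0$, compute clopen sets $A_s$ of measure below $\delta2^{-s}$ that contain the complement of $E_s$. For every $s_1\ge s_0$, the class $\bigcup_sA_s\cup\bigcup_{s\ge s_1}B_s$ is measured and contains all sequences that are not good. Its measure is below $2\delta$ for large $s_1$. ∎

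### 3.2. Construction of the Monitor $\mathcal M$

We represent numbers by the probabilistic function encoding of [KDG, Section 3.2], keeping track of the bits consumed. Let $C=\mathsf o\to\mathsf o\to\mathsf o$. A closed term $g:C$ is a *ruler of length $n$* if $g\,x\,y$ reads bits until it has seen $n$ ones or a zero. It must continue with $x$ in the first case and with $y$ in the second. Consider the rules

$$
\begin{aligned}
\mathit{Zero}\,x\,y&=x, & \mathit{Skip}\,x&=\mathit{Skip}\,x\oplus x,\\
\mathit{One}\,x\,y&=x\oplus y, & \mathit{Drop}\,x&=x\oplus x,\\
\mathit{Add}\,g\,h\,x\,y&=g\,(h\,x\,y)\,y, \qquad& \mathit{Cmp}\,g\,x\,y&=g\,(\mathit{Skip}\,x)\,y.
\end{aligned}
$$

$\mathit{Zero}$ and $\mathit{One}$ are rulers of lengths 0 and 1, and $\mathit{Add}$ adds lengths. We write $g+h$ for $\mathit{Add}\,g\,h$, $2g$ for $g+g$, and $\langle n\rangle$ for some ruler of length $n$. If $g$ has length $n$, then $\mathit{Cmp}\,g\,x\,y$ consumes exactly one block. It continues with $x$ if the block has size at least $n$, and with $y$ otherwise.

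The monitor has non-terminals $M_{p,c}:C\to C\to C\to\mathsf o$. The index $p\in\{0,1,2\}$ is the position of the next block in its round, and $c\in\{0,1\}$ is the parity of the level. The rules are

$$
\begin{aligned}
S&=M_{0,0}\,\langle u_{s_0}\rangle\,\langle s_0u_{s_0}\rangle\,\mathit{Zero},\\
M_{p,c}\,u\,z\,g&=g\,\big(\mathit{Cmp}\,u\,(\mathit{Alarm}\,t_{p,c})\,t_{p,c}\big)\,(M_{p+1,c}\,u\,z\,g)\qquad(p=0,1),\\
M_{2,c}\,u\,z\,g&=\mathit{Cmp}\,z\,\big(\mathit{Drop}^w(\mathit{Tick}\,(M_{0,0}\,(2u)\,(2z+2u)\,\mathit{Zero}))\big)\,\big(\mathit{Drop}^w(M_{0,c}\,u\,z\,g)\big).
\end{aligned}
$$

Here $t_{p,c}$ stands for $M_{p+1,1-c}\,u\,z\,(g+u)$ if $p=c$, and for $M_{p+1,c}\,u\,z\,g$ otherwise.

**Lemma 3.3.** *$[\mathcal M,\Phi]$ is the set of admissible sequences, and is a law of order 2.*

*Proof.* We maintain the invariant that in window $s$, at level $k$, the rulers $u,z,g$ have lengths $u_s,su_s,ku_s$.

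A probe of size below $ku_s$ is consumed entirely by $g$, and the level is unchanged. For a larger probe, $g$ consumes $ku_s$ ones and $\mathit{Cmp}\,u$ consumes the rest. An alarm is then raised exactly when the probe overshoots, and the level increases exactly when $p=c$.

The rule for $M_{2,c}$ consumes the timer and the data, and ticks exactly when the window ends. It preserves the invariant because $2su_s+2u_s=(s+1)u_{s+1}$. Thus $\Phi$ expresses admissibility, which has probability 1 by Lemma 3.2. ∎

### 3.3. Construction of the Order-2 PHORS $\mathcal G_\varphi$

Code a binary word $\sigma$ by the number with binary expansion $1\sigma$. Let $\varphi:\{0,1\}^*\to\{0,1\}$ be primitive recursive. We want a PHORS that evaluates $\varphi$ on all prefixes of $D_w(\alpha)$.

We first write a program over registers $r_0,\dots,r_m$. Its instructions are:

- the assignments $r_i:=0$, $r_i:=r_i+1$ and $r_i:=r_j$;
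- the signals `tick` and `alarm`;
- the tests "if $r_i<r_j$ go to $a$, else go to $b$".

Register $r_0$ is never assigned or tested. It will hold the code of the data read so far, initially 1. The other registers start at 0.

Every primitive recursive function is computed by a LOOP program, which can be obtained effectively from its definition [MR]. These programs are built from the three assignments by sequencing and by the construct "repeat $P$ exactly $r$ times". We implement that construct with fresh registers, as

```
bound := r;  count := 0;
while count < bound do (count := count + 1; P)
```

By induction on nesting, the resulting code reaches its end *from any instruction and any register contents*, as long as the tests are answered correctly. This is what allows recovery from earlier errors.

Our program is the following, where the register `zero` is never assigned.

```
repeat forever:
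  x := r0
  y := 1 if x codes a word of length >= n, and 0 otherwise
  v := phi(first n bits of that word) if y = 1, and 0 otherwise
  if zero < y then ((if zero < v then alarm); tick; n := n + 1)
```

The values of `y` and `v` are computed by LOOP programs that first clear their auxiliary registers and leave `x` and `n` unchanged. We call one execution of the body a *pass*. Every cycle of the program contains a test.

We now translate the program. All non-terminals introduced below have the parameters $\tilde v=u\,z\,g_0\cdots g_m$, each of type $C$. In window $s$, these will be rulers of lengths

$$u_s,\quad su_s,\quad r_0u_s,\ \dots,\ r_mu_s.\tag{2}$$

Put $\tilde v^+=(2u)\,(2z+2u)\,(2g_0)\cdots(2g_m)$, which represents the same registers in the next window.

For each label $\ell$ there are non-terminals $Q_\ell$ and $W_\ell$. The start symbol calls the $Q$ of the initial label with the rulers (2) for $s=s_0$.

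An assignment at $\ell$ with successor $\ell'$ gives the rule $Q_\ell\,\tilde v=Q_{\ell'}\,\tilde v'$, where $g_i$ is replaced by $\mathit{Zero}$, $g_i+u$ or $g_j$, respectively. A signal gives $Q_\ell\,\tilde v=\mathit{Tick}\,(Q_{\ell'}\tilde v)$ or $Q_\ell\,\tilde v=\mathit{Alarm}\,(Q_{\ell'}\tilde v)$. A test "if $r_i<r_j$ go to $a$, else go to $b$" gives

$$
Q_\ell\,\tilde v=\mathit{Cmp}\,(2g_j)\ \big(\mathit{Skip}\,(\mathit{End}_{Q_b,W_b}\,\tilde v)\big)\ \big(\mathit{Cmp}\,(2g_i+u)\,(\mathit{End}_{Q_a,W_a}\,\tilde v)\,(\mathit{End}_{Q_\ell,Q_\ell}\,\tilde v)\big).
$$

The remaining rules are as follows, where $P,P'$ range over the $Q_\ell$ and $W_\ell$, $0\le h<w$, and $R^0_P$ means $P$:

$$
\begin{aligned}
W_\ell\,\tilde v&=\mathit{Skip}\,(\mathit{Skip}\,(\mathit{End}_{Q_\ell,W_\ell}\,\tilde v)),\\
\mathit{End}_{P,P'}\,\tilde v&=\mathit{Cmp}\,z\,(R^w_P\,\tilde v^+)\,(R^w_{P'}\,\tilde v),\\
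R^{h+1}_P\,u\,z\,g_0\,\tilde g&=R^h_P\,u\,z\,(2g_0+u)\,\tilde g\ \oplus\ R^h_P\,u\,z\,(2g_0)\,\tilde g.
\end{aligned}
$$

Thus $\mathit{End}_{P,P'}$ reads the timer and appends the data to $r_0$. It then calls $P$ if the window has ended, and $P'$ otherwise. The non-terminal $W_\ell$ waits for the end of the window and then calls $Q_\ell$. This defines an order-2 PHORS $\mathcal G_\varphi$.

**Lemma 3.4.** *Let $\alpha$ be admissible, let $\xi=D_w(\alpha)$, and consider the run of $\mathcal G_\varphi$ on $\alpha$.*

1. *If it ticks infinitely often, then it raises infinitely many alarms if and only if $\varphi(\xi{\restriction}n)=1$ for infinitely many $n$.*
2. *If $\alpha$ is good, then it ticks infinitely often.*
3. *If all windows are sorted and it raises an alarm, then $\varphi(\xi{\restriction}n)=1$ for some $n$.*

*Proof.* Assignments and signals consume no bits. The rule for a test, and the rule for $W_\ell$, consume exactly one round before the next $Q$ or $W$ is called. Hence the run splits $\alpha$ into rounds and windows exactly as in Section 3.1, whatever the answers to the tests. The invariant (2) is preserved, and every test begins at the beginning of a window.

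A test $r_i<r_j$ inspects every probe until one hits $2r_j$ or $2r_i+1$, moving on to further windows if necessary. It answers "no" in the first case and "yes" in the second. Suppose that the answer is given in a sorted window. By Lemma 3.1, the number hit first is the smaller of the two. Since $2r_i+1<2r_j$ if and only if $r_i<r_j$, the answer is correct. This proves (3).

Consider a pass that starts after the last unsorted window. All its tests are answered correctly. If it is completed, there are two cases. Either fewer than $n$ data bits had been read at its start, and it gives no signal. Or it raises an alarm exactly when $\varphi(\xi{\restriction}n)=1$, then ticks and increments $n$. If there are infinitely many ticks, every sufficiently large $n$ is treated exactly once in the second way. This proves (1).

Let $\alpha$ be good. A window $s\ge2r_i+2$ that is sorted and long contains a hit of $2r_i+1$, by Lemma 3.1. So every test is eventually answered, and the run gets past the last unsorted window. The pass in progress at that time ends, because LOOP code ends from any state. All later passes end as well. Each pass reads new data, so the data eventually has length at least the current $n$, and another tick follows. This proves (2). ∎

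**Theorem 3.5.** *From $w\ge1$ and an index of a $\Pi^0_2$ class $N$, one can compute an order-2 PHORS $\mathcal G_N$ with the following properties.*

1. *For almost every $\alpha$, it ticks infinitely often, and it raises infinitely many alarms if and only if $D_w(\alpha)\in N$.*
2. *For every $\alpha\in[\mathcal M,\Phi]\cap[\mathcal G_N,\Phi]$, we have $D_w(\alpha)\notin N$.*

*Proof.* Write $N=\bigcap_jU_j$ with $U_j$ uniformly $\Sigma^0_1$. Let $c(\sigma)$ be the largest $c\le|\sigma|$ such that, for every $j<c$, some prefix of $\sigma$ is enumerated for $U_j$ within $|\sigma|$ steps. This function is primitive recursive and does not decrease when $\sigma$ is extended. It is unbounded on the prefixes of $\xi$ exactly when $\xi\in N$.

Let $\varphi(\sigma)=1$ if $\sigma$ is non-empty and its last bit increases $c$, and let $\varphi(\sigma)=0$ otherwise. Then $\xi\in N$ if and only if $\varphi(\xi{\restriction}n)=1$ for infinitely many $n$. Take $\mathcal G_N=\mathcal G_\varphi$, and apply Lemmas 3.2–3.4. ∎

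## 4. Randomness of Typical Sequences

We can now prove the main result.

**Theorem 4.1.** *For all $n\ge2$ and $w\ge1$, the map $D_w$ is defined on every $n$-typical sequence, and*

$$\{D_w(\alpha)\mid\alpha\text{ is }n\text{-typical}\}=\{\xi\mid\xi\text{ is weakly 2-random}\}.$$

*Proof.* Let $\alpha$ be 2-typical. It is admissible by Lemma 3.3, so $D_w(\alpha)$ is defined. Let $N$ be a null $\Pi^0_2$ class. Since $D_w$ preserves $\mu$, Theorem 3.5(1) shows that $[\mathcal G_N,\Phi]$ is a law of order 2. So $\alpha$ belongs to it, and $D_w(\alpha)\notin N$ by Theorem 3.5(2).

For the converse, let $J(\beta,\xi)$ be the sequence obtained by alternately copying three blocks from $\beta$ and $w$ bits from $\xi$. If $\beta$ ends in $1^\omega$, so does $J(\beta,\xi)$. The map $J$ is total and computable, and it sends $\mu\times\mu$ to $\mu$. If $\beta$ has infinitely many zeros, then $D_w(J(\beta,\xi))=\xi$.

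Consider a null $\Pi^0_2$ class $\bigcap_kV_k$, with $V_k$ decreasing, and put

$$f_k(\xi)=\mu\{\beta\mid J(\beta,\xi)\in V_k\}.$$

For a rational $q>0$, the classes $\{\xi\mid f_k(\xi)>q\}$ are uniformly $\Sigma^0_1$. Their measures are at most $\mu(V_k)/q$, which tends to 0. Their intersection is therefore a null $\Pi^0_2$ class.

Consequently, if $\xi$ is weakly 2-random, then $\inf_kf_k(\xi)=0$. This means that $J(\beta,\xi)\notin\bigcap_kV_k$ for almost every $\beta$. By (1), the complements of all laws together form a countable union of such classes. So for almost every $\beta$, the sequence $J(\beta,\xi)$ is $n$-typical and has data $\xi$. ∎

**Corollary 4.2.** *For $n\ge2$, an oracle computes an $n$-typical sequence if and only if it computes a weakly 2-random sequence. In particular, the halting problem computes no 2-typical sequence.*

*Proof.* The map $D_w$ is computable, and weakly 2-random sequences are typical by (1). The last claim follows from (R3). ∎

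**Corollary 4.3.** *There are two order-2 PHORS that satisfy $\Phi$ almost surely, such that on every computable sequence at least one of them violates $\Phi$.*

*Proof.* Take $\mathcal M$ and $\mathcal G_N$, where $N$ is the class in (R1). If $\alpha\in[\mathcal M,\Phi]$ is computable, then $D_w(\alpha)$ is computable and lies in $N$. Apply Theorem 3.5(2). ∎

One might still hope to save randomness by stretching a stream of truly random bits. The next theorem excludes any saving by a constant factor.

**Theorem 4.4.** *Every 2-typical sequence $\alpha$ satisfies $K(\alpha{\restriction}n)\ge n-o(n)$.*

*Proof.* Fix $w$. We first bound the share of $\alpha$ taken by blocks. Consider a counter that gains 2 at the end of each block and loses 1 at each one inside a block. When it is at 0, it raises an alarm instead of decreasing. It is implemented by the following order-1 PHORS, with start symbol $Z_0$, indices modulo 3, and $\tilde x=x_0\,x_1\,x_2$:

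$$
\begin{aligned}
Z_i&=P_i\,(\mathit{Alarm}\,Z_0)\,(\mathit{Alarm}\,Z_1)\,(\mathit{Alarm}\,Z_2),\\
P_i\,\tilde x&=x_i\oplus\mathit{Drop}^{w_i}\big(I_{i+1}\,(P_0\tilde x)\,(P_1\tilde x)\,(P_2\tilde x)\big),\\
I_i\,\tilde x&=P_i\,(P_0\tilde x)\,(P_1\tilde x)\,(P_2\tilde x).
\end{aligned}
$$

Here $w_0=w_1=0$ and $w_2=w$. The argument $x_i$ is the configuration in block $i$ with the counter decreased by one.

Let $\Delta$ be the number of ones read inside blocks, minus twice the number of completed blocks. The number of alarms so far is the maximum of $\Delta$ so far. Blocks have mean size 1, so by the strong law of large numbers $\Delta$ is almost surely bounded above. Hence "finitely many alarms" is a law, and $\Delta$ is bounded above on $\alpha$.

If $\alpha{\restriction}n$ contains $m$ complete rounds, its blocks therefore contain at most $6m+O(1)$ ones, and $n\le(w+9)m+O(1)$. From $\alpha{\restriction}n$ one computes the first $wm$ bits of $D_w(\alpha)$. That sequence is Martin-Löf random by Theorem 4.1 and (R1). By (R2),

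$$K(\alpha{\restriction}n)\ge wm-O(1)\ge\frac{w}{w+9}\,n-O(1).$$

This holds for every $w$, with constants depending on $w$ and $\alpha$. ∎

## 5. Limits of Model Checking and of Upper-Bound Computation

### 5.1. Model Checking Does Not Reduce to Termination

For recursive Markov chains, ω-regular model checking is solved through termination probabilities [EY]. The conclusion of [KDG] suggests a sound but incomplete model checker for PHORS along the same lines. We show that incompleteness would remain even if the termination procedure were exact.

**Theorem 5.1.**

1. *Given a $\Pi^0_2$ class $N$, one can compute an order-2 PHORS that raises infinitely many alarms with probability exactly $\mu(N)$.*
2. *For each $n\ge2$, deciding whether a PHORS of order at most $n$ satisfies an ω-regular property almost surely is $\Pi^0_3$-complete. Hardness holds for the fixed LTL property "finitely many alarms".*

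*Proof.* Part (1) follows from Theorem 3.5(1), since $D_w$ preserves $\mu$.

By (1) of Section 2, $[\mathcal G,L]$ has measure 1 if and only if, for all even $p$ and all $t,j$, there is $k$ with $\mu(V_{p,t,k})\le2^{-j}$. The last inequality is $\Pi^0_1$, so the condition is $\Pi^0_3$.

Any $\Pi^0_3$ set has the form $A=\{a\mid\forall j\,\neg B(a,j)\}$ with $B$ a $\Pi^0_2$ predicate. Let $N_a$ consist of the sequences $\xi$ such that $B(a,j)$ holds whenever $1^j0$ is a prefix of $\xi$. This is a $\Pi^0_2$ class, uniformly in $a$. Its measure is $\sum_{j:B(a,j)}2^{-j-1}$, which is 0 exactly when $a\in A$. Part (1) completes the reduction. ∎

The condition $\mathcal P(\mathcal G)>r$ is $\Sigma^0_1$, and $\mathcal P(\mathcal G)\ge r$ is $\Pi^0_2$. So every set that is recursively enumerable relative to an oracle for these comparisons is $\Sigma^0_3$. Even with such an oracle, for PHORS of all orders, the almost sure LTL properties of order-2 PHORS cannot be enumerated.

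### 5.2. Upper Bounds without Computable Certificates

Non-approximability implies that no algorithm finds arbitrarily good upper bounds for all PHORS. This leaves the possibility that computable witnesses always exist, and are only hard to find or to check. We show that they need not exist.

A *certificate* for $\mathcal G$ is a function $c$ from the terms reachable from $S$ to $[0,1]$ such that:

- $c(\mathsf e)=1$;
- $c(t)\ge c(t')$ if $t$ rewrites deterministically to $t'$;
- $2c(t)\ge c(t')+c(t'')$ if $t$ chooses between $t'$ and $t''$.

Every certificate proves $\mathcal P(\mathcal G)\le c(S)$. An oracle *computes* $c$ if it approximates $c(t)$ to any requested precision for every reachable $t$.

**Theorem 5.2.** *For every $\varepsilon>0$ there is an order-2 PHORS $\mathcal H$ with $\mathcal P(\mathcal H)<\varepsilon$ and the following property. Every oracle that computes a certificate for $\mathcal H$ with $c(S)<1$ also computes a Martin-Löf random sequence. In particular, every computable certificate has $c(S)=1$.*

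*Proof.* By (R1), take a $\Sigma^0_1$ class $U$ of measure below $\varepsilon/2$ containing all sequences that are not Martin-Löf random. Let $\varphi(\sigma)=1$ if and only if some prefix of $\sigma$ is enumerated for $U$ within $|\sigma|$ steps. If $\xi\in U$, then $\varphi(\xi{\restriction}n)=1$ for all large $n$. Otherwise this holds for no $n$.

Choose $w=1$, and choose $s_0$ with $\sum_{s\ge s_0}(2s+3)2^{-u_s}<\varepsilon/2$. Let $\mathcal H$ be $\mathcal G_\varphi$ with the rule for alarms changed to $\mathit{Alarm}\,x=\mathsf e$. By Lemma 3.4(3), apart from a null set, termination requires an unsorted window or $D_1(\alpha)\in U$. So $\mathcal P(\mathcal H)<\varepsilon$ by Lemma 3.2.

Let $X$ compute a certificate $c$ with $c(S)<1$. For a word $\sigma$, let $d(\sigma)$ be the value of $c$ on the term reached as soon as $\sigma$ has been consumed. Put $d(\sigma)=1$ if the run terminates earlier. From every reachable term, $\mathcal H$ either terminates or consumes another bit. So $d$ is computable from $X$, with $d(\epsilon)=c(S)$ and $2d(\sigma)\ge d(\sigma0)+d(\sigma1)$.

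By Lemma 3.2, the sequences that are not good lie in a measured class of measure below $1-c(S)$. By Lemma 2.3, $X$ computes a good sequence $\alpha$ along which $d<1$. Then $\mathcal H$ does not terminate on $\alpha$, so $\mathcal G_\varphi$ raises no alarm on it. By Lemma 3.4(1) and (2), $D_1(\alpha)\notin U$. Thus $D_1(\alpha)$ is Martin-Löf random and computable from $X$. ∎

**Remark 5.3.** A pre-fixpoint of the equations of [KDG, Section 4.2] gives a certificate: evaluate each term in it and truncate at 1. For $\mathcal H$, the same holds for the first-order equations of [KDG, Section 4.3]. All functional arguments of $\mathcal H$ are rulers, and setting the "target" components to 0 preserves the inequalities by monotonicity. What remains interprets each non-terminal as a linear form in its arguments of type $\mathsf o$.

Hence no pre-fixpoint in which terms can be evaluated effectively gives a bound below 1 for $\mathcal H$. Replacing the piecewise multilinear functions of [KDG, Section 5] by any richer computable representation does not help, however the inequalities are verified.

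## 6. Cases Where Computable Sequences Suffice

We now show that Corollary 4.3 fails if the order is lowered, if only one PHORS is used, or if $\Phi$ is replaced by termination.

**Proposition 6.1.** *There is a computable 1-typical sequence.*

*Proof.* An order-1 PHORS translates effectively into a recursive Markov chain [KDG, Appendix A], with the same traces up to auxiliary steps. For these chains, one can decide whether an ω-regular property has probability 1, and one can compute its probability to any precision [EY].

We can therefore enumerate the laws of order 1. By (1), we can then enumerate null classes $\bigcap_kV_{j,k}$, $j\in\mathbb N$, whose union is the set of sequences that are not 1-typical. Each $V_{j,k}$ is itself given by an ω-regular property, so these classes are uniformly measured. Find $k(j)$ with $\mu(V_{j,k(j)})<2^{-j-2}$. Apply Lemma 2.3 with $d=0$ and $V=\bigcup_jV_{j,k(j)}$. ∎

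For a PHORS $\mathcal G$ of any order, let $T_{\mathcal G}$ be the tree of all runs, with nodes labelled by head symbols. It is generated by a non-probabilistic recursion scheme, obtained by guarding each right-hand side with a constructor that names its non-terminal.

**Proposition 6.2.** *Every non-empty set $[\mathcal G,L]$ contains a computable sequence.*

*Proof.* We use the effective selection theorem [CS]. If a tree generated by a recursion scheme satisfies a monadic second-order sentence $\exists Y\,\psi(Y)$, then some recursion scheme generates the same tree with a witness $Y$ marked. Apply it to $T_{\mathcal G}$ and the formula "$Y$ is a branch whose trace is in $L$". The marked branch is computable. Its choices, padded with zeros if they are finitely many, give the required sequence. ∎

**Proposition 6.3.** *There is a computable sequence on which every almost surely terminating PHORS, of any order, terminates.*

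*Proof.* Enumerate all PHORS, and extend a finite word $\sigma$ in stages. At the stage for $\mathcal G$, ask whether $\mathcal G$ terminates on some sequence extending $\sigma$. This is a monadic second-order property of $T_{\mathcal G}$, and is decidable [On]. If the answer is yes, search for a finite extension of $\sigma$ that forces termination, and adopt it. In either case, append one more bit. If $\mathcal G$ terminates almost surely, the answer is yes for every $\sigma$. ∎

## 7. Related Work

**Verification of PHORS.** The closest work is [KDG]. Our rulers are its probabilistic function encoding. Rescaling all stored numbers to make errors summable follows its Appendix C, whose proofs the authors attribute to ChatGPT. That appendix also audits the simulation, so that erroneous runs stop almost surely. Our monitor gives a guarantee for each individual sequence, which Theorem 4.1 needs. Decidable classes have been found through restricted tree-stack automata and affine types [LMO], and through bounded exponentials [DFP]. Pre-fixpoints as certificates at order 1 are studied in [WK].

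**Automata and randomness.** The laws of finite automata hold exactly on the disjunctive sequences [St, Mo], and finite-state gambling characterizes normality [SS]. Both classes contain computable sequences. Proposition 6.1 and Theorem 4.1 show that the last fact extends to laws of order 1 and fails at order 2. Fixed patterns of coin flips have also been used to prove almost sure termination [EGK], in the spirit of Proposition 6.3.

**Proof techniques.** Comparing counters by racing exponentially unlikely events is due to Freivalds [Fr], and was used to check counter machines by Condon and Lipton [CL]. Dividing a check between two weak devices recalls the classical undecidability proof for the intersection of context-free languages. Lemma 2.3 is the standard diagonalization against a martingale [DH]. The extraction of a random sequence in Theorem 5.2 is akin to the argument for the continuous covering property in [GMN, Proposition 1.7].

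## 8. Conclusion

We have shown that producing a coin sequence faithful to the almost sure ω-regular properties of order-2 PHORS is exactly as hard as producing a weakly 2-random sequence. The same construction shows that model checking is strictly harder than termination at order 2, and that computable certificates for upper bounds may fail to exist.

We have not determined whether a 2-typical sequence must itself be weakly 2-random. Our proof establishes this for its data subsequences, and does not test the bits spent on comparisons. We also leave open whether every 2-typical sequence is $n$-typical for all $n$.
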